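\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ACRTg}{ACRT^{\texttt{glob}}}

\title{The Price of Nonnegative Weights in Difference-in-Differences\\ with a Continuous Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks whether estimating the average causal response to a continuous treatment requires giving up the nonnegative weights of two-way fixed effects. Among regressions it does: every specification with more than one dose regressor can report a negative average when all causal responses are positive. Among general estimators the conflict nearly disappears. Any linear estimator can be replaced by a convex combination of slopes between adjacent doses whose variance is at most $1+\eps$ times as large. Its worst-case bias, under a Lipschitz bound on causal responses, is larger by a factor of order at most $\sqrt{\log(1/\eps)}$. This finite-sample bound depends on neither the sample size nor the dose distribution, and its order is sharp. It yields an estimator that has nonnegative weights in every sample and is semiparametrically efficient.
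\end{abstract}

\section{Introduction}

Callaway, Goodman-Bacon, and Sant'Anna (2025), henceforth CGS, study difference-in-differences (DiD) designs in which treated units receive different doses. Under their strong parallel trends assumption, the two-way fixed effects (TWFE) coefficient is an average of the causal responses $ACRT(d)$. Its weights are nonnegative, so it is \emph{weakly causal}: it cannot be negative when all causal responses are positive. The weights differ from the dose distribution, however. CGS therefore recommend the parameter $\ACRTg$, which uses that distribution, and they estimate it by averaging the derivative of a flexible regression.

That estimator has implicit weights of its own, and they need not inherit the sign of the weights they approximate. This matters when a negative estimate is read as evidence against a theory that predicts positive responses. Must a researcher who wants the right weights accept negative ones? If nonnegative weights are imposed, how much accuracy is lost?

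We first show that no choice of regression settles the matter. The only specifications with nonnegative weights for all dose distributions have a single monotone dose regressor. Every other fixed specification, including every polynomial or spline of dimension three or more, can reverse the sign of the causal responses. This can happen even when it fits the dose-response function almost perfectly.

Our main result is that nonnegative weights are nevertheless cheap. Fix any sample of doses, and take any estimator that is linear in the outcomes. Measure its bias by the worst case over Lipschitz causal response functions. Then some weakly causal estimator has nearly the same variance and a bounded multiple of the bias. Under homoskedasticity, for example, one percent more variance suffices for a bias factor below $8.4$. The doses may have mass points, gaps, clusters, or outliers. As the variance allowance $\eps$ shrinks, the best possible bias factor grows exactly like $\sqrt{\log(1/\eps)}$.

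This slow growth has a useful consequence. Conventional inference relies on the bias being negligible relative to the standard error. Whenever a linear estimator has that property in the worst case, a weakly causal estimator does as well to first order, whatever the rate of convergence. In the root-$n$ case, one convex program delivers an estimator that is weakly causal in every sample and attains the efficiency bound.

The result depends on a feature of $\ACRTg$: it puts weight where the data are. For other averages of causal responses, the price of nonnegative weights is unbounded. In the proof, this feature lets the dose distribution drop out of the dual problem. What remains is a pointwise differential inequality, which we solve explicitly.

\medskip
\noindent\textbf{Related Literature:} The nonnegative weights of linear regression are due to Yitzhaki (1996), and the term ``weakly causal'' to Blandhol et al.\ (2022). The closest antecedent of our first result is Koles\'ar and Plagborg-M{\o}ller (2025), who show that higher-order terms can produce negative weights under misspecification. We classify all specifications, and we show that averaging over the dose does not remove the problem. Hines, Diaz-Ordaz, and Vansteelandt (2023) and, in DiD, Yu (2026) study least-squares-type targets whose weights are nonnegative. We keep $\ACRTg$ as the target.

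Our bias and variance criteria, and the use of duality, come from the theory of minimax linear estimation (Donoho, 1994; Armstrong and Koles\'ar, 2018). Hirshberg and Wager (2021) prove efficiency of augmented minimax linear estimators, including for average derivatives, and Kong (2025) shows that augmentation can be unnecessary. These results do not control the sign of the weights on causal responses. De Chaisemartin (2021) finds that minimax weights are automatically positive when one combines uncorrelated unbiased estimators of bounded effects. Slopes between adjacent doses are correlated and biased, and positivity is not automatic here. Bruns-Smith and Feller (2022) derive the dual of balancing problems with nonnegative weights on \emph{outcomes}, which is a different constraint. We know of no earlier bound on the cost of weak causality for an average derivative.

\section{Motivating the Question with a Skewed Dose}\label{sec:motivation}

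Suppose that the dose among treated units is standard exponential, and let $m(d)$ be the mean outcome change at dose $d$. The target is $\int_0^\infty m'(l)e^{-l}\,dl$. Regress the outcome change on a polynomial of degree $p$ among treated units and average the fitted derivative. The estimand is $\int_0^\infty m'(l)w_p(l)\,dl$, where
\begin{equation}\label{eq:exp}
w_1(l)=l\,e^{-l},\qquad w_2(l)=\frac{l(4-l)}{2}\,e^{-l},\qquad w_3(l)=\frac{l(l-3)(l-6)}{6}\,e^{-l}.
\end{equation}
To check this, note that $w_p(0)=0$ and that $-e^{l}w_p'(l)$ is a polynomial of degree $p$. Hence $\int m'w_p$ depends on $m$ only through its regression fit. It is correct for polynomials of degree $p$ because $\int l^jw_p(l)\,dl=j!$ for $j<p$.

The linear regression has the wrong weights, but they are positive. The quadratic and cubic regressions match more moments of the dose distribution, and they use negative weights to do so. Suppose that the treatment works only above a threshold. If $m(d)=(d-4)_+$, the target is $e^{-4}$ and the quadratic regression reports $-3e^{-4}$. If $m(d)=(d-3)_+$, the target is $e^{-3}$ and the cubic regression reports $-e^{-3}/2$.

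Both specifications are used in practice. CGS illustrate their parametric approach with a quadratic, and the four-dimensional cubic spline selected in their application is a cubic polynomial. We have not reanalyzed their data and make no claim about the weights in that application.

\section{Baseline Case: Two Periods}

\subsection{Parameter of Interest}

No unit is treated in period 1. In period 2, a unit receives a dose $D\ge0$. Let $Y_t(d)$ denote potential outcomes, let $\Delta Y$ be the observed change in the outcome, and put $m(d)=\E[\Delta Y\mid D=d]$ for $d>0$. Following CGS, define
\[
ACRT(d)=\frac{\partial}{\partial d}\E[Y_2(d)\mid D>0],\qquad \ACRTg=\E[ACRT(D)\mid D>0].
\]

\begin{assumption}[Sampling and Strong Parallel Trends]\label{as:id}
Units are independent and identically distributed, and $\Delta Y=Y_2(D)-Y_1(0)$. For all positive doses $d$,
\[
\E[Y_2(d)-Y_1(0)\mid D>0]=\E[Y_2(d)-Y_1(0)\mid D=d].
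\]
\end{assumption}

We maintain Assumption \ref{as:id} throughout. It gives $ACRT(d)=m'(d)$ wherever the derivative exists (CGS, Theorem 3.3). Untreated units determine only the level of the dose-response function. From now on, all expectations condition on $D>0$, and $n$ is the number of treated units.

\subsection{What Parameter Does a Flexible Regression Estimate?}

Let the doses lie in a bounded interval $[d_L,d_U]$. A \emph{specification} is a linear space $\Psi$ of continuous functions on this interval that has finite dimension $K\ge2$ and contains the constants. Its members must have bounded continuous derivatives outside a common finite set of knots. Given a positive dose density, let $m_\Psi$ be the least squares projection of $m$ on $\Psi$. The plug-in estimand is $\theta_\Psi=\E[m_\Psi'(D)]$.

For a basis $\psi$ of $\Psi$, put $\alpha_\Psi(d)=\E[\psi'(D)]^\top\E[\psi(D)\psi(D)^\top]^{-1}\psi(d)$. Then $\theta_\Psi=\E[\alpha_\Psi(D)m(D)]$, and taking $m=1$ shows that $\E[\alpha_\Psi(D)]=0$. For absolutely continuous $m$, Fubini's theorem gives
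\[
\theta_\Psi=\int_{d_L}^{d_U}w_\Psi(l)\,ACRT(l)\,dl,\qquad w_\Psi(l)=\E[\alpha_\Psi(D)\mathbf 1\{D>l\}].
\]
The weights integrate to one if $\Psi$ contains the linear functions. Our first result concerns their sign. Appendix \ref{app} proves it and the later theorems and corollary.

\begin{theorem}\label{thm:reg}
Let $\Psi$ be a specification.
\begin{itemize}
\item[(a)] If $\Psi$ is spanned by $1$ and one monotone function, then $w_\Psi\ge0$ for every positive dose density.
\item[(b)] Otherwise, for every $\eta>0$, there are a smooth positive dose density and a smooth $m$ such that
\[
ACRT(d)>0\ \text{ for all } d,\qquad \theta_\Psi<0,\qquad \E[(m(D)-m_\Psi(D))^2]\le\eta\,\Var(m(D)).
\]
\end{itemize}
\end{theorem}

Part (a) is essentially Yitzhaki's result, and part (b) is its converse. Adding any further function of the dose to a linear regression forfeits the guarantee, and a high $R^2$ does not restore it. The theorem concerns a fixed specification, so it is compatible with the consistency of sieve estimators whose dimension grows.

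\begin{remark}[A check for the quadratic]
Let $z$ be the standardized dose, with skewness $\mu_3>0$, kurtosis $\mu_4$, and upper endpoint $z_U$. Expanding in the orthogonal basis $1,\,z,\,z^2-\mu_3z-1$ shows that $\alpha_\Psi$ is a positive multiple of $(\mu_4-1)z-\mu_3(z^2-1)$. This function is concave, has mean zero, and is positive at $z=0$. If it is nonnegative at $z_U$, it changes sign once and $w_\Psi\ge0$. Otherwise $w_\Psi<0$ near the upper endpoint. Thus the quadratic has negative weights exactly when $\mu_3(z_U^2-1)>(\mu_4-1)z_U$.
\end{remark}

\section{Estimators That Keep Their Weights Nonnegative}

\subsection{Linear Estimators, Bias, and Variance}

We now condition on the observed doses. Let $d_1<\dots<d_J$, with $J\ge2$, be their distinct values, and let $\pi_j$ be the sample shares. Let $\bar Y_j$ be the average of $\Delta Y$ at dose $d_j$. The $\bar Y_j$ are independent, with means $m(d_j)$ and variances $v_j=\sigma^2(d_j)/(n\pi_j)$. Here $\sigma^2(d)=\Var(\Delta Y\mid D=d)$ is taken to be positive and finite. The sample counterpart of $\ACRTg$ is
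\[
\theta_\pi(m)=\sum_j\pi_jm'(d_j).
\]

We call any list $(d_j,\pi_j,v_j)_{j\le J}$ with increasing doses, positive shares summing to one, and positive variances a \emph{design}. The only feature of the design that enters our bound is
\[
\kappa=\frac{\max_j\pi_jv_j}{\min_j\pi_jv_j}.
\]
In the sample above, $\kappa=\max_j\sigma^2(d_j)/\min_j\sigma^2(d_j)$, which equals one under homoskedasticity.

A linear estimator has the form $\widehat\theta_a=\sum_ja_j\bar Y_j$, where $a$ may depend on the design but not on the outcomes. Series, kernel, local polynomial, and smoothing spline estimators have this form once their tuning parameters are fixed. Let $\M$ be the set of functions with a $1$-Lipschitz derivative, and define
\[
V(a)=\sum_jv_ja_j^2,\qquad B(a)=\sup_{m\in\M}\Big|\theta_\pi(m)-\sum_ja_jm(d_j)\Big|.
\]
The variance of $\widehat\theta_a$ is $V(a)$. Its worst-case bias over $M$-Lipschitz functions $ACRT$ is $MB(a)$.

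Since $\M$ contains all affine functions, $B(a)$ is infinite unless $a$ lies in
\[
\A=\Big\{a:\ \sum_ja_j=0,\ \ \sum_ja_jd_j=1\Big\}.
\]
For $a\in\A$, put $w_a(l)=\sum_ja_j\mathbf 1\{d_j>l\}$ and $\omega_j=(d_{j+1}-d_j)w_a(d_j)$. Summation by parts gives
\begin{equation}\label{eq:slopes}
\widehat\theta_a=\sum_{j<J}\omega_j\,\frac{\bar Y_{j+1}-\bar Y_j}{d_{j+1}-d_j},\qquad \sum_{j<J}\omega_j=1,\qquad \sum_ja_jm(d_j)=\int w_a(l)\,ACRT(l)\,dl .
\end{equation}
The estimator is \emph{weakly causal} if $w_a\ge0$, and $\A_+$ denotes the set of such $a\in\A$. By \eqref{eq:slopes}, $\A_+$ is the simplex of convex combinations of scaled DiD comparisons between adjacent doses.

Finally, let $W_a(x)=\int_{-\infty}^xw_a$ and $F_\pi(x)=\sum_j\pi_j\mathbf 1\{d_j\le x\}$. Integration by parts shows that $\theta_\pi(m)-\sum_ja_jm(d_j)=\int(W_a-F_\pi)m''$, so
\begin{equation}\label{eq:bias}
B(a)=\int|W_a(x)-F_\pi(x)|\,dx .
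\end{equation}
Thus $B(a)$ also measures the distance between the estimator's weights and the dose distribution.

\subsection{How Much Do Nonnegative Weights Cost?}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, and let $k$ be the smallest integer with $k\ge3$ and $3^k\ge6/\eps$. For every design and every $a^0\in\A$, there is an $a\in\A_+$ such that
\[
V(a)\le(1+\eps)\,V(a^0)\qquad\text{and}\qquad B(a)\le\big(1+3\sqrt{\kappa k}\big)\,B(a^0).
\]
\end{theorem}

Theorem \ref{thm:main} places no condition on the number, spacing, or shares of the doses. With $\kappa=1$, the bias factor is below $6.2$ for $\eps=1/4$, below $8.4$ for $\eps=10^{-2}$, and below $12.7$ for $\eps=10^{-6}$. The replacement can be computed by minimizing \eqref{eq:bias} over $\A_+$ subject to the variance constraint. This convex program does not involve the Lipschitz constant $M$.

The next result shows that the order of the bound is sharp and that its two structural conditions are needed.

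\begin{theorem}\label{thm:sharp}\leavevmode
\begin{itemize}
\item[(a)] There is a constant $\eps_0>0$ with the following property. For all $\kappa\ge1$ and $0<\eps\le\min\{\eps_0,1/\kappa\}$, there are a design with ratio $\kappa$ and an $a^0\in\A$ such that every $a\in\A_+$ with $V(a)\le(1+\eps)V(a^0)$ satisfies
\[
B(a)\ge\tfrac1{100}\sqrt{\kappa\log(1/\eps)}\;B(a^0).
\]
\item[(b)] For every $L>1$, there are a design and an $a^0\in\A$ such that every $a\in\A_+$ with $V(a)\le LV(a^0)$ satisfies $B(a)\ge LB(a^0)$.
\item[(c)] Replace $\M$ by $\{m:|m'''|\le1\}$. There is a design with $\kappa=1$ in which some $a\in\A$ has finite worst-case bias but no $a\in\A_+$ does.
\end{itemize}
\end{theorem}

Part (a) implies that one cannot take $\eps=0$ in Theorem \ref{thm:main}, even under homoskedasticity. The designs in part (b) have large $\kappa$. They can be read as homoskedastic samples, with group sizes proportional to $1/v_j$, in which the target weights $\pi_j$ differ from the sample shares. In this sense the bounded price is a property of weighting by the dose distribution. Part (c) shows that weakly causal estimators cannot always exploit additional smoothness.

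For $M>0$, the worst-case mean squared error over $M$-Lipschitz causal responses is $R_M(a)=M^2B(a)^2+V(a)$.

\begin{corollary}\label{cor}\leavevmode
\begin{itemize}
\item[(a)] For every design and every $M>0$,
\[
\min_{a\in\A_+}R_M(a)^{1/2}\le\big(1+3\sqrt{3\kappa}\big)\min_{a\in\A}R_M(a)^{1/2}.
\]
With homoskedastic normal errors of known variance, the left side is at most $7$ times the minimax root mean squared error over all estimators, linear or not.
\item[(b)] Consider any sequence of designs with bounded $\kappa$, and any $a_n^0\in\A$ with $B(a_n^0)^2/V(a_n^0)\to0$. There are $a_n\in\A_+$ such that $\limsup_nR_M(a_n)/V(a_n^0)\le1$ for every $M$.
\end{itemize}
\end{corollary}

By part (a), when $\kappa$ is bounded, weak causality never slows the minimax linear rate. This includes uniform, gapped, and nearly discrete dose distributions. By part (b), it does not even raise the leading constant of an estimator whose worst-case bias is negligible.

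\begin{remark}[The constraint can bind]
Take doses $1,\,2,\,2+\delta$ with shares $1-2\delta,\,\delta,\,\delta$. As $\delta\to0$, \eqref{eq:bias} tends to $\int_0^1|1-\omega_1x|\,dx$. Its minimum is $1/2$ over $\omega_1\in[0,1]$, and it equals $\sqrt2-1$ at $\omega_1=\sqrt2$. Letting $M$ grow shows that the best constant in the first claim of Corollary \ref{cor}(a), for $\kappa=1$, lies between $(1+\sqrt2)/2\approx1.2$ and $1+3\sqrt3\approx6.2$. We do not determine its value.
\end{remark}

\subsection{An Efficient Weakly Causal Estimator}

We now return to the population parameter, in the case where its efficiency bound is finite.

\begin{assumption}[Regular Case]\label{as:reg}
The dose density $f$ is absolutely continuous on $\R$, positive on a bounded interval $(d_L,d_U)$, and zero elsewhere. With $\alpha=-f'/f$, the Fisher information $\mathcal I=\E[\alpha(D)^2]$ is finite. The function $m'$ is Lipschitz, and $\sigma^2$ is bounded.
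\end{assumption}

Doses are now distinct almost surely, so we index coefficients by units. Fix any $M>0$ and define
\begin{equation}\label{eq:est}
\widehat a=\arg\min_{a\in\A_+}\Big\{M^2B(a)^2+\sum_ia_i^2\Big\},\qquad \widehat\theta_+=\sum_i\widehat a_i\,\Delta Y_i .
\end{equation}

\begin{theorem}\label{thm:eff}
Under Assumptions \ref{as:id} and \ref{as:reg},
\[
\sqrt n\big(\widehat\theta_+-\ACRTg\big)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{ACRT(D_i)-\ACRTg+\alpha(D_i)\big(\Delta Y_i-m(D_i)\big)\Big\}+o_p(1).
\]
\end{theorem}

The summand is the efficient influence function of Newey and Stoker (1993); see also CGS, Section 4.2. Hence $\widehat\theta_+$ is asymptotically normal and efficient. It requires no estimate of $f$, $m$, or $\sigma^2$, and $M$ need not equal the true Lipschitz constant.

The sign guarantee does not rely on Assumption \ref{as:reg}. In every sample, the conditional mean of $\widehat\theta_+$ is nonnegative for every nondecreasing $m$, however irregular. Smoothness is needed only for that mean to be close to $\ACRTg$.

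\section{Extensions}

\subsection{Parallel Trends Only}

Our proofs use strong parallel trends only to interpret $m'$. Under ordinary parallel trends, $m'(d)$ is the causal response of dose group $d$ plus a selection term (CGS, Theorem 3.2). All the results then apply to that sum. Nonnegative weights do not remove selection bias. They do ensure that a negative conditional mean reflects a negative causal response or a negative selection term at some dose, and is not produced by the estimator.

\subsection{Multiple Periods and Covariates}

With staggered adoption, an event-study version of $\ACRTg$ averages group-specific parameters with nonnegative weights $p_g$. Each is a two-period parameter for a long difference within timing group $g$, and different groups contain different units. Suppose each group's causal response function varies freely in the Lipschitz class. The combined estimator then has variance $\sum_gp_g^2V(a_g)$ and worst-case bias $M\sum_gp_gB(a_g)$. Applying Theorem \ref{thm:main} to each group gives the same two inequalities for the aggregate, with $\kappa$ the largest within-group ratio. The argument also covers discrete covariates, provided each cell has at least two doses. Our results do not cover continuous covariates or dependence across units.

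\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Proof of the Result in Section 3}

\subsection*{Proof of Theorem \ref{thm:reg}}
\begin{proof}
For part (a), take the spanning function $\phi$ to be nondecreasing. Then
\[
w_\Psi(l)=\E[\phi'(D)]\,\frac{\mathrm{Cov}(\phi(D),\mathbf 1\{D>l\})}{\Var(\phi(D))}\ge0,
\]
because two nondecreasing functions of $D$ have nonnegative covariance.

For part (b), call a point \emph{regular} if it is interior and not a knot. Call a set \emph{determining} if only the zero member of $\Psi$ vanishes on it. We first establish the following claim.

\smallskip
\noindent\emph{Claim.} There are a finite determining set $X$ of regular points, a $g\in\Psi$ that is strictly increasing on $X$, and an $x^*\in X$ with $g'(x^*)<0$.
\smallskip

If $K=2$, then $\Psi$ is spanned by $1$ and a nonmonotone $\phi$. Choose regular points $y,z$ with $\phi'(y)>0>\phi'(z)$. Moving $y$ slightly if needed, we have $\phi(y)\ne\phi(z)$. The claim holds with $X=\{y,z\}$ and $g$ equal to $\phi$ or $-\phi$.

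Now let $K\ge3$ and suppose the claim fails. Let $U$ be the nonempty open set of regular points at which some member of $\Psi$ has a nonzero derivative. A member that vanishes on $U$ has zero derivative at all regular points, so it is zero. Hence $U$ is determining. It therefore contains points $x_1<\dots<x_K$ at which any prescribed values are taken by exactly one member of $\Psi$.

Take $g\in\Psi$ with $g(x_1)<\dots<g(x_K)$ and with every $g'(x_i)\neq0$. Since the claim fails, every $g'(x_i)$ is positive. We show that
\begin{equation}\label{eq:between}
g(x_i)\le g\le g(x_{i+1})\quad\text{on }[x_i,x_{i+1}].
\end{equation}
Suppose that $g(y)>g(x_{i+1})$ for some $y$ in this interval. Since $g'(x_{i+1})>0$, there is a $y'\in(y,x_{i+1})$ with $g(y')<g(x_{i+1})$. Let $t$ be the last point of $[y,y']$ with $g(t)=g(x_{i+1})$. Just to the right of $t$, the values of $g$ lie strictly between $g(x_i)$ and $g(x_{i+1})$, and $g'$ is negative at some regular point there. Adding that point to $\{x_1,\dots,x_K\}$ would establish the claim. This proves the upper bound, and the lower bound is symmetric.

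Because $x_i\in U$, each condition $g'(x_i)=0$ defines a proper subspace. By taking limits, \eqref{eq:between} therefore holds for every $g\in\Psi$ that is nondecreasing on $\{x_1,\dots,x_K\}$. For $j=2,\dots,K$, let $g_j\in\Psi$ satisfy $g_j(x_i)=\mathbf 1\{i\ge j\}$. By \eqref{eq:between}, $g_2$ is constant on $[x_2,x_3]$, and the other $g_j$ are constant on $[x_1,x_2]$. So $g_j'(x_2)=0$ for all $j$. These functions and the constants span $\Psi$, which contradicts $x_2\in U$. The claim follows.

Choose a smooth $m$ with $m'>0$ that agrees with $g$ on $X$. Choose a distribution with support $X$ and so much mass at $x^*$ that $\E[g'(D)]<0$. Under this distribution the Gram matrix of $\psi$ is nonsingular, $m_\Psi=g$, the fit is exact, and $\Var(m(D))>0$. Approximate the distribution weakly by smooth positive densities. The functions $\psi$ and $m$ are continuous, and $\psi'$ is bounded and continuous at the points of $X$. Hence $\theta_\Psi$, the mean squared error of the fit, and $\Var(m(D))$ all converge. A sufficiently close approximation has the required properties.
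\end{proof}

\subsection{Proofs of Results in Section 4}

Let $\eps$ and $k$ be as in Theorem \ref{thm:main}, let $\kappa\ge1$, and write $C=1+3\sqrt{\kappa k}$. The main step is the following lemma, in which the dose distribution does not appear.

\begin{lemma}\label{lem}
Let $q$ be a $1$-Lipschitz function on a compact interval, with finitely many zeros and positive at both endpoints. Let $Q'=q$, and let $r$ be continuous with $r-Q$ nondecreasing. For every $c_0>0$, there is a function $u$ with a $C$-Lipschitz derivative such that, at every point,
\begin{equation}\label{eq:key}
u'-\frac{c\,u^2}{1+\eps}\ \ge\ q-c\,r^2\qquad\text{for all }c\in[c_0,\kappa c_0].
\end{equation}
\end{lemma}

\begin{proof}
With $t=c_0^{-1/3}$, replace $q(x)$ by $q(tx)/t$, and replace $Q(x)$, $r(x)$, $u(x)$ by $Q(tx)/t^2$, $r(tx)/t^2$, $u(tx)/t^2$. This preserves the Lipschitz constants of $q$ and $u'$ and reduces the problem to $c_0=1$.

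\medskip\noindent\emph{Step 1: Simplifying $r$.}
It suffices to prove \eqref{eq:key} after replacing $r$ by a function of no larger absolute value. The set $\{q\ge0\}$ has finitely many components $I_0<\dots<I_p$. They are closed intervals, possibly single points, and $q<0$ on the gaps between them. For a vector $h$ with $h_0\le\dots\le h_p$, define $r_h=Q+h_i$ on $I_i$. On the gap between $I_{i-1}$ and $I_i$, let $r_h(x)$ be the point of $[Q(x)+h_{i-1},\,Q(x)+h_i]$ nearest to zero. Call $h$ \emph{admissible} if $|r_h|\le|r|$ everywhere.

An admissible vector exists. Let $z_i$ minimize $|r|$ on $I_i$, where $r$ is strictly increasing, and put $h_i=r(z_i)-Q(z_i)$. If $x\in I_i$ and $x>z_i$, then $0\le r(z_i)\le Q(x)+h_i\le r(x)$. The reverse inequalities hold if $x<z_i$. On a gap, $r(x)$ itself lies in $[Q(x)+h_{i-1},\,Q(x)+h_i]$.

The admissible vectors form a compact set. Choose one that minimizes $\sum_i|Q(z_i)+h_i|$. Let $(x_-,x_+)$ be the gap between $I_{i-1}$ and $I_i$, and suppose that $h_{i-1}<h_i$. Then
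\begin{equation}\label{eq:signs}
Q(x_-)+h_{i-1}\ge0\ge Q(x_+)+h_i .
\end{equation}
Indeed, if the first inequality failed, $Q+h_{i-1}$ would be negative on $I_{i-1}\cup[x_-,x_+]$. A small increase in $h_{i-1}$ would lower $|r_h|$ on $I_{i-1}$, leave it unchanged on $(x_-,x_+)$, and not raise it on the preceding gap. This contradicts minimality. The second inequality is symmetric.

Replace $r$ by $r_h$. On each $I_i$, and on each gap with $h_{i-1}=h_i$, set $u=r$. There $u'=q$, so \eqref{eq:key} holds. On any other gap, \eqref{eq:signs} gives points $x_-\le b_1<b_2\le x_+$ such that
\[
r=Q+h_{i-1}\ge0\ \text{ on }[x_-,b_1],\qquad r=0\ \text{ on }[b_1,b_2],\qquad r=Q+h_i\le0\ \text{ on }[b_2,x_+].
\]
Put $s_j=-q(b_j)\ge0$ for $j=1,2$. The derivative $r'$ jumps by $s_1$ at $b_1$ and by $-s_2$ at $b_2$, and it is $1$-Lipschitz on each of the three pieces. Since $q(x_\pm)=0$, we have $[b_j-s_j,b_j+s_j]\subseteq[x_-,x_+]$.

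It remains to remove these two kinks within each such gap. We \emph{taper} large kinks and \emph{round} small ones. The reflection that sends $q(x),r(x),u(x)$ to $q(-x),-r(-x),-u(-x)$ preserves \eqref{eq:key} and exchanges the two kinks.

\medskip\noindent\emph{Step 2: Tapering a large kink.}
Suppose that $s=s_1$ satisfies $s^3\ge8k$. For $x=b_1-s\tau$ with $\tau\in[0,1]$, write $y=1-\tau^2$ and set
\[
u(x)=r(x)-s^2\chi(\tau),\qquad \chi(\tau)=\tau y^k .
\]
Then $u'=q+s\chi'(\tau)$. Since $\chi(0)=\chi(1)=\chi'(1)=0$ and $\chi'(0)=1$, this removes the kink at $b_1$ and creates no other.

We have $\chi''=-6k\tau y^{k-1}+4k(k-1)\tau^3y^{k-2}$. The two terms have opposite signs. The first is largest in magnitude at $\tau^2=1/(2k-1)$, where $y^{k-1}\le16/25$ because $k\ge3$. The second is largest at $\tau^2=3/(2k-1)$, where $y^{k-2}\le2/5$. Using $4k(k-1)\le(2k-1)^2$, we obtain
\[
|\chi''|\le\max\Big\{\frac{96k}{25\sqrt{2k-1}},\ \frac25\sqrt{27(2k-1)}\Big\}\le3\sqrt k .
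\]
So $u'$ is $C$-Lipschitz on this window.

The Lipschitz bound on $q$ gives $r\ge s^2\tau(1-\tau/2)\ge s^2\tau/2$. Since $y^k\le y$,
\[
r^2-u^2=s^2\chi\,(2r-s^2\chi)\ge s^4\tau^2y^k(1-\tau+\tau^2)\ge\tfrac34s^4\tau^2y^k .
\]
In particular $u^2\le r^2$. Using $\eps/(1+\eps)\ge\eps/2$ and $s^3\ge8k$,
\[
r^2-\frac{u^2}{1+\eps}\ge\max\Big\{r^2-u^2,\ \frac\eps2r^2\Big\}\ge ks\tau^2\max\{6y^k,\eps\}.
\]
On the other hand, $q-u'=-s\chi'\le2ks\tau^2y^{k-1}$. If $y\ge1/3$, then $2y^{k-1}\le6y^k$. If $y<1/3$, then $2y^{k-1}\le6/3^k\le\eps$. Thus \eqref{eq:key} holds on the window for all $c\ge1$. By reflection, a kink with $s_2^3\ge8k$ can be tapered on $[b_2,b_2+s_2]$.

\medskip\noindent\emph{Step 3: Rounding small kinks.}
Put $N=6\sqrt{\kappa k}$. We use the first of the following rules that applies.
\begin{itemize}
\item[(i)] If $\min\{s_1,s_2\}\ge2k^{1/3}$, taper both kinks.
\item[(ii)] If $\max\{s_1,s_2\}\le3k^{1/3}$, round both.
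\item[(iii)] Otherwise, taper the larger and round the smaller.
\end{itemize}
Every tapered kink satisfies $s_j^3\ge8k$, and every rounded kink satisfies $\kappa s_j^3\le N^2$. Let $P_j(x)=(s_j-N|x-b_j|)_+$ if $b_j$ is rounded, and let $P_j=0$ otherwise. Outside the tapering windows, use the familiar quadratic smoothing
\[
u=r+\frac{P_1^2-P_2^2}{4N}.
\]
In case (iii), $b_2-b_1\ge|s_1-s_2|>k^{1/3}>\min\{s_1,s_2\}/N$, so the rounding does not reach the tapering window. The added term cancels the jump in $r'$ at each rounded kink. Elsewhere its derivative is continuous and has slope at most $N/2$ in absolute value. All corrections vanish at $x_\pm$ together with their derivatives. Hence $u'$ is continuous on the whole interval and $C$-Lipschitz.

Outside the tapering windows, we prove
\begin{equation}\label{eq:strong}
u'-q\ge\max\{0,\ \kappa(u^2-r^2)\},
\end{equation}
which implies \eqref{eq:key} for $c\in[1,\kappa]$.

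On $[b_1,b_2]$, we have $r=0$ and $u'=-(P_1+P_2)/2$. Let $P=\max\{P_1,P_2\}$. The Lipschitz bound gives $-q\ge P$, so $u'-q\ge|P_1-P_2|/2$. Moreover,
\[
\kappa u^2\le\kappa\,\frac{2P|P_1-P_2|}{4N}\cdot\frac{P^2}{4N}\le\frac{|P_1-P_2|}{8}.
\]
This proves \eqref{eq:strong} on $[b_1,b_2]$.

Next consider $x=b_1-t\in[x_-,b_1)$. If $b_1$ is tapered, then $P_1=P_2=0$ here. If it is rounded, then $P_2\le P_1$ here, because $s_2\le s_1+(b_2-b_1)$ and $N\ge1$. So \eqref{eq:strong} is immediate where $P_1=0$. Where $P_1=s_1-Nt>0$,
\[
u'-q=\frac{P_1-P_2}2\ge0,\qquad 0\le u-r\le(u'-q)\frac{P_1}{N}.
\]
Also $0\le2r\le2s_1t+t^2\le3s_1t$, so
\[
P_1(u+r)\le3s_1t(s_1-Nt)+\frac{P_1^3}{4N}\le\frac{3s_1^3}{4N}+\frac{s_1^3}{4N}=\frac{s_1^3}{N}.
\]
It follows that $\kappa(u^2-r^2)\le(u'-q)\kappa s_1^3/N^2\le u'-q$. Reflection handles $(b_2,x_+]$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
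Suppose that no $a\in\A_+$ satisfies both inequalities. The functions $B$ and $V$ are continuous and convex on the compact convex set $\A_+$. Hence
\[
\{(x,y):\ x\ge B(a)\text{ and }y\ge V(a)\text{ for some }a\in\A_+\}
\]
is closed and convex, and it excludes $(CB(a^0),(1+\eps)V(a^0))$. A strictly separating linear functional has nonnegative coefficients, and a small perturbation makes both positive. So there is a $\lambda>0$ with
\[
\min_{a\in\A_+}\{B(a)+\lambda V(a)\}>T:=CB(a^0)+\lambda(1+\eps)V(a^0).
\]

Define $G(a,m)=\theta_\pi(m)-\sum_ja_jm(d_j)+\lambda V(a)$. Since $\M$ is symmetric, $B(a)+\lambda V(a)=\sup_{m\in\M}G(a,m)$. The function $G$ is continuous, convex in $a$, and affine in $m$, and $\A_+$ is compact. The minimax theorem (Sion, 1958) therefore gives an $m\in\M$ with
\begin{equation}\label{eq:contra}
\min_{a\in\A_+}G(a,m)>T.
\end{equation}
This inequality survives uniformly small changes in $m'$ on $[d_1,d_J]$ and arbitrary changes outside. We may thus assume that $m'$ is piecewise linear with finitely many pieces, none flat, and that $m'(x)\to+\infty$ as $|x|\to\infty$.

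Let $a^*$ attain the minimum in \eqref{eq:contra}, and put
\[
r_j=2\lambda v_ja_j^*,\qquad \beta=\sum_ja_j^*\big(m(d_j)-r_j\big),\qquad Q(x)=m(x)-\beta x,\qquad q=Q'.
\]
The gradient of $G(\cdot,m)$ at $a^*$ has entries $r_j-m(d_j)$. By \eqref{eq:slopes}, the first-order condition in the direction of the $j$th vertex of $\A_+$ is
\[
\frac{\big(r_{j+1}-m(d_{j+1})\big)-\big(r_j-m(d_j)\big)}{d_{j+1}-d_j}\ge-\beta .
\]
Thus $r_j-Q(d_j)$ is nondecreasing in $j$. Interpolating it linearly, and extending it by constants, gives a continuous $r$ with $r(d_j)=r_j$ and $r-Q$ nondecreasing.

Put $c_j=1/(4\lambda\pi_jv_j)$, so that $\max_jc_j/\min_jc_j=\kappa$. Since $\sum_ja_j^*r_j=2\lambda V(a^*)$,
\[
G(a^*,m)=\theta_\pi(m)-\beta-\lambda V(a^*)=\sum_j\pi_j\big\{q(d_j)-c_jr_j^2\big\}.
\]
Apply Lemma \ref{lem} on a sufficiently large interval, with $c_0=\min_jc_j$, and extend $u$ linearly so that $u/C\in\M$. Then
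\begin{align*}
G(a^*,m)&\le\theta_\pi(u)-\sum_j\frac{u(d_j)^2}{4\lambda(1+\eps)v_j}\\
&\le\theta_\pi(u)-\sum_ja_j^0u(d_j)+\lambda(1+\eps)V(a^0)\ \le\ T.
\end{align*}
The first inequality is \eqref{eq:key}. The second uses $xy\le x^2/(4t)+ty^2$ with $t=\lambda(1+\eps)v_j$. The third uses the definition of $B(a^0)$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Translating all doses changes neither $B$ nor $V$, so we allow negative doses in the constructions.

\medskip\noindent\emph{Part (a).}
Put $s=(\frac14\log(1/\eps))^{1/3}$, which is at least $2$ if $\eps_0$ is small. Let $\ell=(\kappa s)^{-1/2}$, $b=2s$, and
\[
q(x)=\max\{s-|x|,-s\},\qquad r(x)=x\,(s-|x|/2)_+ .
\]
Then $r'=q+s\mathbf 1\{|x|>b\}$. So if $Q'=q$, we have $Q\in\M$ and $r-Q$ is nondecreasing. Consider any design with $v_j=1/(c_j\pi_j)$. Every $a\in\A_+$ satisfies
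\[
\sum_ja_jQ(d_j)\le\sum_ja_jr(d_j)\le V(a)/4+\sum_j\pi_jc_jr(d_j)^2,
\]
and therefore
\begin{equation}\label{eq:weak}
B(a)\ge\sum_j\pi_j\big\{q(d_j)-c_jr(d_j)^2\big\}-V(a)/4 .
\end{equation}

We first construct an unnormalized dose measure $F$ and then discretize it. Put
\[
\mu=\frac2{\kappa\ell\,r(b-\ell)},\qquad x_0=b-\ell-\frac{(5+\mu)\ell}2 .
\]
Since $r(b-\ell)\in[s\ell/2,s\ell]$ and $\kappa s\ell^2=1$, we have $\mu\in[2,4]$ and $x_0\ge b-5.5\ell>0$. Let $F$ have atoms of mass $\mu$ at $\pm(b-\ell)$, atoms of mass $1$ at $\pm(b+\ell)$, and density
\[
f(x)=\frac2\ell\exp\Big(2\int_{|x|}^{x_0}r\Big)\quad\text{on }[-x_0,x_0].
\]
Set $c=\kappa$ at the atoms and $c=1$ elsewhere. Define an even weight function $w$ by
\[
w=f\ \text{ on }[0,x_0],\qquad w=\frac2\ell\ \text{ on }(x_0,b-\ell),\qquad w=-\frac2\ell\ \text{ on }(b-\ell,b+\ell),
\]
and $w=0$ beyond $b+\ell$. Let $W$ be its integral from $-\infty$.

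Both $w$ and $F$ give mass $1+\mu$ to $(x_0,\infty)$. Hence $W-F$ vanishes on $[-x_0,x_0]$ and for $|x|>b+\ell$. It rises linearly from $0$ to $5+\mu$ on $(x_0,b-\ell)$ and falls linearly from $5$ to $1$ on $(b-\ell,b+\ell)$. By symmetry,
\[
B_0:=\int|W-F|\le2(20.25\,\ell+6\,\ell)\le53\,\ell .
\]

The coefficient measure associated with $w$ is $-dw=\alpha\,dF$. Here $\alpha=2cr$ on the part of the support inside $(-b,b)$, and $|\alpha|=2/\ell$ at the two outer atoms. Write $S=\int cr^2\,dF$ and $V_0=\int(\alpha^2/c)\,dF$. Then $V_0/4=S+2s$, and integration by parts gives
\[
2S=\int r\alpha\,dF=\int r'w\,dx=\int qw\,dx-4s .
\]
Consequently,
\begin{equation}\label{eq:gap}
\int(q-cr^2)\,dF-\frac{V_0}4=\int q\,dF-\int qw\,dx+2s\ge2s-B_0 .
\end{equation}

Each inner atom contributes $2r(b-\ell)/\ell\le2s$ to $S$. Since $r\le s^2/2$ and $\int_0^br=2s^3/3$, the density contributes
\[
-\int_0^{x_0}rf'\le\frac{s^2}2f(0)\le\frac{s^2}{\ell}e^{4s^3/3}=\sqrt\kappa\,s^{5/2}\eps^{-1/3}.
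\]
As $\kappa\le1/\eps$, it follows that $\eps V_0/4\le s(6\eps+s^{3/2}\eps^{1/6})\le s/2$ if $\eps_0$ is small. Combining this with \eqref{eq:gap}, and reducing $\eps_0$ again,
\begin{equation}\label{eq:ratio}
\frac{\int(q-cr^2)\,dF-(1+\eps)V_0/4}{B_0}\ge\frac{3s}{106\,\ell}-1=\frac3{212}\sqrt{\kappa\log(1/\eps)}-1>\frac{\sqrt{\kappa\log(1/\eps)}}{100}.
\end{equation}

Now divide $[-x_0,x_0]$ into short cells, and move each cell's mass under $F$ and under $\alpha\,dF$ to its midpoint. Keep the four atoms. Divide the $F$-masses by $F(\R)$ to obtain $\pi$, and put $v_j=1/(c(d_j)\pi_j)$. This design has ratio $\kappa$. The coefficient masses sum to zero, and their first moment tends to $\int w=F(\R)$ as the cells shrink. Divide them by that first moment to obtain $a^0\in\A$. Then $B(a^0)$, $V(a^0)$, and the sum in \eqref{eq:weak} converge to $B_0$, $V_0$, and $\int(q-cr^2)\,dF$, each divided by $F(\R)$. For short enough cells, part (a) follows from \eqref{eq:weak} and the strict inequality \eqref{eq:ratio}.

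\medskip\noindent\emph{Part (b).}
Fix a small $\delta>0$, and let $F$ be the uniform distribution function on $[\delta,1]$. Use the doses $-\delta,0,1$, each with variance $v$, and a grid in $(\delta,1)$ with variances $1$. Choose the grid and positive shares so that $\int|F_\pi-F|\le\delta^2$.

Let $a^0\in\A$ use only the doses $-\delta,0,1$, with $W_{a^0}(0)=-\delta/(1-\delta)$. Then $W_{a^0}=F$ outside $(-\delta,\delta)$, so $B(a^0)\le\delta^2/(1-\delta)+\delta^2$. Let $v\to0$, so that $V(a^0)\to0$. Any limit point of vectors $a\in\A_+$ with $V(a)\le LV(a^0)$ uses only those three doses. It therefore has $W_a(x)\ge x$ on $[0,1]$, and hence $B(a)\ge\delta/2-\delta^2$. Since $\A_+$ is compact, choosing first $\delta$ and then $v$ small proves the claim.

\medskip\noindent\emph{Part (c).}
Take doses $1,2,3$ with shares $0.8,0.1,0.1$ and $v_j=1/\pi_j$. For $m(d)=d^2/2$, the target is $1.3$, while both adjacent slopes are at least $1.5$. The class contains every multiple of this $m$, so every $a\in\A_+$ has infinite worst-case bias. The quadratic plug-in estimator is exact for quadratics, so its worst-case bias is finite by Taylor's theorem.
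\end{proof}

\subsection*{Proof of Corollary \ref{cor}}
\begin{proof}
For part (a), apply Theorem \ref{thm:main} with $\eps=1$ and $k=3$ to the unconstrained minimizer, and use $C^2\ge2$. For the second claim, we use a theorem of Donoho (1994). In a normal linear model with known variances and a convex parameter set, the minimax mean squared error of affine estimators of a linear functional is at most $5/4$ times that of all estimators. Our parameter set is symmetric, so an intercept does not help, and $(1+3\sqrt3)\sqrt{5/4}<7$.

For part (b), let $\rho_n=B(a_n^0)^2/V(a_n^0)$, which is positive by \eqref{eq:bias}. Theorem \ref{thm:main} with $\eps=\min\{1,\rho_n\}$ gives $R_M(a_n)/V(a_n^0)\le1+O(\rho_n\log(1/\rho_n))$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:eff}}
\begin{proof}
Write $\E_n$ for sample averages and $\|a\|^2=\sum_ia_i^2$.

\medskip\noindent\emph{Step 1: A comparison estimator without sign restrictions.}
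Let $H$ be the Sobolev space on $[d_L,d_U]$ with squared norm $g(d_L)^2+g'(d_L)^2+\int(g'')^2$. The functionals $g\mapsto g(d)$ and $g\mapsto g'(d)$ are bounded uniformly in $d$. Define a random element of the dual space by
\[
Z_n(g)=\sqrt n\,\E_n[g'(D)-\alpha(D)g(D)].
\]
Its summands have mean zero because $\int(gf)'=0$, and they have finite second moment because $\mathcal I<\infty$. By the central limit theorem in separable Hilbert spaces, $Z_n$ is tight.

For bounded measurable $p$, define $Tp(g)=\E[p(D)g(D)]$ and $T_np(g)=\E_n[p(D)g(D)]$. The law of large numbers gives $\|T_np-Tp\|\to_p0$. The functionals $Tp$ are dense in the dual space, because $f>0$ implies that only $g=0$ is annihilated by all of them.

Fix $\eta>0$. By tightness and density, there is a finite set of bounded functions such that, with probability at least $1-\eta-o(1)$, one of them satisfies $\|Z_n-T_np\|\le\eta$. On that event, set
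\[
a_i^0=\frac{\alpha(D_i)+n^{-1/2}p(D_i)+t_0+t_1D_i}{n},
\]
with $(t_0,t_1)$ chosen so that $a^0\in\A$. If $t_0$ and $t_1$ were zero, the functional $g\mapsto\E_n[g'(D)]-\sum_ia_i^0g(D_i)$ would have norm at most $\eta/\sqrt n$. Membership in $\A$ requires it to vanish on affine functions. The sample Gram matrix of $(1,D)$ converges to a nonsingular matrix. So, outside a further event of vanishing probability,
\[
|t_0|+|t_1|\le C_1\eta/\sqrt n\qquad\text{and}\qquad B(a^0)\le C_1\eta/\sqrt n,
\]
where $C_1$ depends only on $f$. The second bound holds because every member of $\M$ is an affine function plus a function of $H$-norm at most $(d_U-d_L)^{1/2}$. We also have $n\|a^0\|^2=\mathcal I+o_p(1)$.

\medskip\noindent\emph{Step 2: Imposing nonnegative weights.}
Apply Theorem \ref{thm:main} with $\pi_j=1/n$ and $v_j=1$, so that $\kappa=1$. On the same event, the minimum in \eqref{eq:est}, multiplied by $n$, is at most $M^2C^2C_1^2\eta^2+(1+\eps)\mathcal I+o_p(1)$. Choosing first $\eps$ and then $\eta$ small gives
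\begin{equation}\label{eq:value}
nM^2B(\widehat a)^2+n\|\widehat a\|^2\le\mathcal I+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: The expansion.}
By \eqref{eq:value}, $B(\widehat a)\to_p0$. So for every polynomial $g$,
\[
\sum_i\widehat a_ig(D_i)\to_p\E[g'(D)]=\E[\alpha(D)g(D)].
\]
The Cauchy--Schwarz inequality bounds $|\sum_i\widehat a_i(\alpha-g)(D_i)|^2$ by $n\|\widehat a\|^2\,\E_n[(\alpha-g)(D)^2]$. Polynomials are dense in $L^2(f)$, so $\sum_i\widehat a_i\alpha(D_i)\to_p\mathcal I$. Expanding the square and using \eqref{eq:value},
\begin{equation}\label{eq:small}
nM^2B(\widehat a)^2+n\sum_i\big(\widehat a_i-\alpha(D_i)/n\big)^2\le\mathcal I-2\mathcal I+\mathcal I+o_p(1)=o_p(1).
\end{equation}

With $e_i=\Delta Y_i-m(D_i)$, we can write
\[
\widehat\theta_+=\E_n[m'(D)+\alpha(D)e]+\Big\{\sum_i\widehat a_im(D_i)-\E_n[m'(D)]\Big\}+\sum_i\big(\widehat a_i-\alpha(D_i)/n\big)e_i .
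\]
The term in braces is bounded by $B(\widehat a)$ times the Lipschitz constant of $m'$, so it is $o_p(n^{-1/2})$ by \eqref{eq:small}. Given the doses, the last term has mean zero, and its variance is $o_p(1/n)$ by \eqref{eq:small} and the boundedness of $\sigma^2$. The stated expansion follows.
\end{proof}

\end{document}
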